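# Inverting Rank-Breaking: A Sharp Threshold at One Agent per Four Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-breaking replaces $n$ rankings of $m$ alternatives by their pairwise comparisons. We determine how much of the data survives this step when $n/m\to\alpha$. The answer changes abruptly at $\alpha=1/4$.

Our results cover a class of Random Utility Models (RUMs) that includes the Plackett-Luce and normal models with bounded means. 1) The full breaking retains a fraction $\min\{1,1/(4\alpha)\}$ of the entropy of the data. 2) It reveals asymptotically all of the information in an individual ranking if $\alpha<1/4$, and a vanishing fraction if $\alpha>1/4$. 3) For uniformly random rankings, breaking can be undone below the threshold and not above it: for $\alpha<1/4$, the pairwise counts alone recover almost every ranking, both in its global order and in its fine local structure.

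## 1 Introduction

Consider $n$ agents who rank the same $m$ alternatives. Azari Soufiani, Parkes and Xia [1] proposed to fit a model to such data $D_r$ by first breaking the rankings into pairwise comparisons $D_p$. They showed that for symmetric utility distributions only the *full* breaking is consistent. This breaking records how many agents prefer each alternative to each other one, and it forgets which comparisons came from the same agent. In social choice the same summary is called the weighted majority graph.

Passing from $D_r$ to $D_p$ is usually regarded as a trade of information for speed. We ask how much information is given up. When a few agents rank many alternatives, as in meta-search or benchmarking, it is not clear that much is lost at all.

A count suggests an answer. If $n$ is proportional to $m$, the data have entropy about $nm\log m$. Each of the $\binom m2$ pairwise counts fluctuates by about $\sqrt n$, so together they hold at most about $\frac14m^2\log m$. These quantities cross at $n=m/4$. Such counts can mislead. If each agent contributed products of utilities in place of comparisons, the summary would be a Gram matrix, and rotation invariance would destroy a constant fraction of the degrees of freedom for every $\alpha>0$.

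**Our Contributions.** We prove that for rankings the count is exact.

(1) The entropy of $D_p$ is $(\min\{\alpha,1/4\}+o(1))\,m^2\log m$ (Theorem 1). This also determines, to first order, the logarithm of the number of weighted majority graphs (Corollary 1).

(2) The fraction of an individual ranking's entropy that $D_p$ reveals jumps from $1$ to $0$ at $\alpha=1/4$ (Theorem 2).

(3) For uniformly random rankings, $1/4$ is also the threshold for reconstructing the rankings themselves (Theorem 3).

These results concern information about the data, as opposed to Fisher information about the parameters. We do not claim that the reconstruction algorithm runs in polynomial time.

**Related Work and Comparisons.** Consistent breakings are characterized in [1] and by Zhao and Xia [19]. Hajek et al. [6], Khetan and Oh [12], and Han and Xu [8] study the accuracy of parameter estimates obtained by breaking.

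The closest work concerns recovering a sparse distribution over rankings from its marginals. Jagabathula and Shah [10] and Farias et al. [5] assume that the rankings carry generic weights. For pairwise marginals, the guarantee of [5] covers $o(\log m)$ random rankings. We treat equal weights and a linear number of rankings, with the optimal constant. Mao and Wu [13] recover worst-case mixtures, but they observe groups of comparisons from the same ranking.

Comparing the number of profiles with the number of their summaries goes back to Stearns [16]. The number of weighted majority graphs arises in compilation complexity [3, 18]. All-or-nothing transitions are known in other inference problems [15]. Our proofs use the Fourier method for small-ball probabilities [7], the decomposition of entropy over scales [9], the concavity of the entropy of a random walk [11], Lindeberg's replacement method, and Maurey's sampling argument.

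## 2 Preliminaries

Let $D_r=(d_1,\dots,d_n)$ be i.i.d. rankings of $[m]=\{1,\dots,m\}$. Throughout, $m\to\infty$ and $n/m\to\alpha\in(0,\infty)$. We write $H$ for entropy and $I$ for mutual information, both in nats. The norm $\|\cdot\|$ is the Euclidean or operator norm.

**Random Utility Models (RUMs)**

Agent $t$ draws an independent utility $x_{it}$ for each alternative $i$ and ranks by decreasing utility. After a common increasing transformation, utilities lie in $[0,1)$. Let $p_i$ be the density of $x_{it}$.

**Definition 1.** *The model is* regular *if there are $\Lambda$ and a function $\lambda(\tau)\in(0,1]$, independent of $m$, such that every $p_i$ is at most $\Lambda$ everywhere and at least $\lambda(\tau)$ on $[\tau,1-\tau]$, for all $\tau>0$.*

Consider a location family with bounded means whose noise density $f$ is positive, continuous, and monotone near $\pm\infty$. The envelope $\sup_\gamma f(u-\gamma)$ over the allowed range of means is integrable. Transforming by its normalized CDF shows that the model is regular. This covers the Plackett-Luce, flipped Gumbel and normal models. Equal means give the *uniform model*, in which $p_i\equiv1$.

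In a regular model each ranking has probability at most $\Lambda^m/m!$. Hence $H(d_1)=m\log m-O(m)$.

**Probabilistic Tools**

We use standard concentration inequalities, net arguments and Sudakov's inequality [17], together with three further results.

- *Transportation* [14]. If $P$ is a product measure on $k$ coordinates, any $Q$ can be coupled with $P$ so that the expected Hamming distance is at most $\sqrt{k\,\mathrm{KL}(Q\|P)/2}$.
- *Matrix norms* [2]. Suppose a matrix with both dimensions at most $m$ has independent centered entries, bounded by $1$, with variances at most $h\ge(\log m)^2/m$. Then its norm is $O(\sqrt{mh})$ with probability at least $1-m^{-10}$.
- *Decoupling* [4]. Let $Z_i$ be independent, let $\tilde Z$ be an independent copy, and let $\Psi$ be convex and increasing. Then $E\Psi(|\sum_{i\ne k}f_{ik}(Z_i,Z_k)|)\le E\Psi(8|\sum_{i\ne k}f_{ik}(Z_i,\tilde Z_k)|)$.

We also use the elementary count
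$$\#\{v\in\mathbb Z^n:\|v\|_1\le k\}\le2^{\min(n,k)}\tbinom{n+k}{k}\le\big(2e(1+k/n)\big)^n.\tag{1}$$

## 3 Breaking and Recovery

The fully broken data $D_p$ are equivalent to the *margin matrix*
$$M_{ik}=\sum_{t=1}^n\operatorname{sgn}(x_{it}-x_{kt}).$$

**Example 1.** *The data $\{[1\succ2\succ3\succ4],[2\succ1\succ4\succ3]\}$ and $\{[2\succ1\succ3\succ4],[1\succ2\succ4\succ3]\}$ have the same margins.*

The same ambiguity arises whenever two agents rank a pair adjacently and in opposite orders. In the uniform model this happens about $\binom n2$ times in expectation, so we allow small errors.

**Definition 2.** *A ranking $\hat d$* $\delta$-recovers *$d$ if*

- *their Kendall tau distance is at most $\delta m^2$, and*
- *all but $\delta m$ of the pairs adjacent in $\hat d$ are at most $m^\delta$ positions apart in $d$.*

## 4 How Much Does Breaking Lose?

We read the utilities one digit at a time. Given the earlier digits, the next digit affects only comparisons between alternatives whose earlier digits agree. The earlier digits therefore act as a random code for the next one. Proofs of all lemmas are in Appendix A.

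### 4.1 Three Core Lemmas

Let the model be regular and let $\alpha<1/4$. Fix $\eta,\tau\in(0,1/4)$ and then a sufficiently large integer $K$. Put
$$R=\lfloor\sqrt K/\log K\rfloor,\qquad G=(2/\alpha)K\log K,\qquad\delta_0=e^{-G}.$$
Let $B$ be an integer in $[m^\eta,m^{1-\eta}]$ and put $\ell=m/B$. Write
$$\lfloor BKx_{it}\rfloor=Kc_{it}+a_{it},\qquad 0\le a_{it}<K.$$
We call $c_{it}$ the *cell* and $a_{it}$ the *digit* of $x_{it}$. Let $p_i(\beta,k)=\Pr(c_{it}=\beta,a_{it}=k)$. A cell $\beta$ is *central* if $[\beta/B,(\beta+1)/B)\subseteq[\tau,1-\tau]$.

Let $\mathcal Y$ be the set of $m\times m$ matrices $Y$ with $\|Y\|\le10R\sqrt m$ whose rows have the form $y_l=\theta_l-z$, where $\theta_l\in\{-R,\dots,R\}^m$ and $z\in[-R,R]^m\cap m^{-1}\mathbb Z^m$. Given $Y$ and $\sigma\in\{0,\pm1,\pm2\}^m$, put $\psi_i(l)=\sigma_iy_{li}/\sqrt\ell$. Let $E_l$ denote the average over $l\in[m]$.

Agent $t$ is *$Y$-Gaussian* if, for every $\sigma$ and every $\omega:[m]\to\{\pm1,\pm\mathrm i\}$, all but $\delta_0B$ cells $\beta$ satisfy
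$$\Big|E_l\,\omega\Big(\exp\big(\mathrm i\textstyle\sum_{i:c_{it}=\beta}\psi_i\big)-\exp\big(-\tfrac12\sum_{i:c_{it}=\beta}\psi_i^2\big)\Big)\Big|\le\delta_0.\tag{2}$$

**Definition 3.** *An array $(c,a)$ is* good *if the following hold.*

- *(G1) For every $w\in[0,1]^m$,*
$$\sum_{t,\beta,k}\Big|\sum_iw_i\big(1\{c_{it}=\beta,a_{it}=k\}-p_i(\beta,k)\big)\Big|\le m^{2-\eta/4}.$$
- *(G2) For every $Y\in\mathcal Y$, all but $\delta_0n$ agents are $Y$-Gaussian.*

**Lemma 1.** *The true array is good with probability $1-o(1)$, uniformly in $B$.*

The next lemma bounds the chance that an additional alternative fails to distinguish two competing digit arrays.

**Lemma 2.** *Let $(c,a)$ and $(c,b)$ be good, let $J\subseteq[m]$, and let $u,v\in\{0,\dots,K-1\}^n$. Put $\Delta=\|u-v\|_1/n$ and*
$$\xi_{t\beta}(i)=1\{c_{it}=\beta\}\big(\operatorname{sgn}(u_t-a_{it})-\operatorname{sgn}(v_t-b_{it})\big).$$
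*Let $\beta_1,\dots,\beta_n$ be independent uniform cells. Consider the event that $\beta_t$ is central whenever $u_t\ne v_t$, and that $|\sum_t\xi_{t\beta_t}(i)|\le\sqrt\ell/R$ for all $i\in J$. For large $m$, its probability is at most*
$$(\log K)^{Cm}(1+\Delta)^{-|J|/2},$$
*where $C$ does not depend on $K$.*

**Lemma 3.** *For large $m$, uniformly in $B$,*
$$H(a\mid c,M)\le3\Lambda\tau\,nm\log K+Cm^2\log\log K,$$
*where $C$ does not depend on $K$.*

### 4.2 Results for Regular RUMs

**Theorem 1.** *In every regular model, $H(M)=(\min\{\alpha,1/4\}+o(1))\,m^2\log m$.*

*Proof.* Clearly $H(M)\le n\log m!$. Each entry of $M$ is an affine function of a binomial variable, so it has entropy at most $\frac12\log n+O(1)$. Summing over the $\binom m2$ pairs completes the upper bound.

Let $\alpha<1/4$. Let $B_0$ and $B_1$ be the smallest and largest powers of $K$ in $[m^\eta,m^{1-\eta}]$. The cell array at resolution $B_1$ has entropy at least $nm\log(B_1/\Lambda)$. The one at resolution $B_0$ has entropy at most $nm\log B_0$. Apply Lemma 3 at each intermediate power of $K$. The chain rule gives
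$$nm\log\frac{B_1}\Lambda\le H(M)+nm\log B_0+\frac{\log m}{\log K}\big(3\Lambda\tau nm\log K+Cm^2\log\log K\big).$$
Divide by $m^2\log m$. Letting $m\to\infty$, then $K\to\infty$, then $\eta,\tau\to0$ gives the lower bound.

Adding an independent agent cannot decrease $H(M)$. So the case $\alpha\ge1/4$ follows by comparison with every $\alpha'<1/4$. □

**Theorem 2.** *In every regular model, $I(d_1;M)/H(d_1)$ tends to $1$ if $\alpha<1/4$ and to $0$ if $\alpha>1/4$.*

*Proof.* Let $H_n$ be the entropy of $M$ with $n$ agents. Then $I(d_1;M)=H_n-H_{n-1}$. By data processing this is nonincreasing in $n$, as in [11].

If $\alpha<\alpha'<1/4$ and $n'=\lfloor\alpha'm\rfloor$, Theorem 1 gives
$$I(d_1;M)\ge\frac{H_{n'}-H_n}{n'-n}=(1-o(1))\,m\log m.$$
If $1/4<\alpha'<\alpha$, it gives $I(d_1;M)\le(H_n-H_{n'})/(n-n')=o(m\log m)$. □

**Corollary 1.** *The number of weighted majority graphs that $n$ rankings can produce has logarithm $(\min\{\alpha,1/4\}+o(1))\,m^2\log m$.*

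*Proof.* Theorem 1 gives the lower bound, and $(m!)^n$ is one upper bound. For the other, view the margin matrices as a subset of $\mathbb R^d$ with $d=\binom m2$. Its Gaussian width is at most $n\sqrt{2d\log m!}$. By Sudakov's inequality it is covered by $e^{O(m^2)}$ balls of radius $m^{3/2}\sqrt{\log m}$. Each such ball contains at most $(Cm\log m)^{d/2}$ integer points. □

## 5 When Can Breaking Be Undone?

Theorem 1 leaves open whether very different data could share the same margins. We now rule this out for typical data in the uniform model, whenever $\alpha<1/4$.

### 5.1 A Reconstruction Algorithm

Regard $[0,1)$ as a circle. Write $\{u\}$ for the fractional part of $u$ and $|u|_\circ$ for its distance to the nearest integer. A *mesh* is a number $h\ge1/m$ with $1/h$ an integer, and $[v]_h$ denotes coordinatewise rounding down to a multiple of $h$. The projection $\Pi$ subtracts from a vector the mean of its coordinates.

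Let $M_j$ be the margin matrix of the first $j$ alternatives. Let $C_j$ be the collection of its triangle sums $M_{ab}+M_{bc}+M_{ca}$. These determine $\Pi M_j\Pi$. They do not change when an agent's utilities are rotated around the circle.

The algorithm first recovers the cyclic orders from the triangle sums. It then uses the Borda scores to decide where to cut each circle.

---

**Algorithm 1:** Unbreak$(M)$

**Input:** Margins $M$, an integer $N\le m$, and a mesh $h_0$.
**Output:** $n$ rankings.

1. Sample $Z\in[0,1)^{N\times n}$ uniformly among the utility arrays with triangle sums $C_N$.
2. Among $v\in[0,1)^n$ on the grid of mesh $h_0$, find $\hat v$ minimizing $\big\|M_N\mathbf 1/(2N)-\Pi\sum_s\{Z_{\cdot s}-v_s\}\big\|$.
3. For each $s$, rank the first $N$ alternatives by $\{Z_{is}-\hat v_s\}$ and append the others.
4. **return** these rankings.

---

### 5.2 Five Further Lemmas

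Fix $\varepsilon_0>0$ with $4\alpha<1-\varepsilon_0$, and let $(1-\varepsilon_0)m\le j\le m$. Then $j\ge(4+2\kappa)n$ for a constant $\kappa>0$ and large $m$. For $X$ uniform in $[0,1)^{j\times n}$ and $v\in[0,1)^n$, define
$$\Phi_X(v)=\Pi\sum_t1\{X_{\cdot t}<v_t\}\in\mathbb R^j.$$
This is the centered vector of win counts of a new alternative with utilities $v$. Moving $v_t$ along an arc changes it by $\pm\Pi$ applied to the indicator of the alternatives in that arc, even if the arc passes through $0$. If $v$ is independent of $X$, a variance computation gives
$$E\|\Phi_X(v)-\Phi_X([v]_h)\|^2\le njh.\tag{3}$$
If only the coordinates in a fixed set $A$ are rounded, $n$ can be replaced by $|A|$.

**Lemma 4.** *(a) For fixed $v^1,\dots,v^4$, put*
$$V=\sum_t\min\big\{|v^1_t-v^2_t|_\circ+|v^3_t-v^4_t|_\circ,\ |v^1_t-v^4_t|_\circ+|v^3_t-v^2_t|_\circ\big\}.$$
*For every $r\ge1$,*
$$\Pr\big(\|\Phi_X(v^1)-\Phi_X(v^2)+\Phi_X(v^3)-\Phi_X(v^4)\|^2\le r^2j\big)\le\big(Cr/\sqrt{1+V}\big)^j.$$

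*(b) For every $\Gamma$ there is $\Gamma'$ with the following property. Fix a mesh $h$ and a grid point $u$. With probability $1-o(1)$, every grid point $v$ with $\|\Phi_X(u)-\Phi_X(v)\|^2\le\Gamma m^2h$ satisfies $\sum_t|u_t-v_t|_\circ\le\Gamma'nh$.*

Put $N=j+1$. Let $X^+=(X,x)$ be the utilities of the first $N$ alternatives, where $x$ is the last row. Let $X'^+=(X',x')$ be a conditionally independent copy given $C_N$. Averaging the triangle sums through alternative $N$ shows that $C_N$ determines $2\Phi_X(x)+M_j\mathbf 1/j$. Hence
$$\Phi_X(x)-\Phi_{X'}(x')\ \text{ is a function of }(X,X').\tag{4}$$

**Lemma 5.** *There is $j\in[(1-\varepsilon_0)m,m)$ with $I(x;X,X')=I(x';X,X')=o(n\log m)$.*

Fix this $j$, and fix $\eta\in(0,1/40)$. The next lemma says that changing few coordinates of $x$ moves few coordinates of $x'$.

**Lemma 6.** *Let $\rho\in(0,1)$ and let $A$ be a fixed set of $\lfloor\rho n\rfloor$ agents. Let $(\tilde x,\tilde x')$ be a conditionally independent copy of $(x,x')$ given $(X,X',x_{A^c})$. Put $A'=\{s:|x'_s-\tilde x'_s|_\circ>m^{\eta-1}\}$. Then $E|A'|\le(C\rho+o(1))n$, where $C$ does not depend on $\rho$.*

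An *$h$-cell* of an agent is the set of alternatives whose utilities for that agent lie in a given interval $[kh,(k+1)h)$. A cell $\beta$ is an *$\varepsilon$-tile* of a set $W$ if $|\beta\setminus W|\le\varepsilon|\beta|$. A family of cells *$\varepsilon$-tiles* $W$ if its $\varepsilon$-tiles of $W$ cover all but $\varepsilon|W|$ elements of $W$.

**Lemma 7.** *For every $\varepsilon>0$ there are an integer $K$ and a mesh $h\in[m^{3\eta-1},m^{4\eta-1}]$ such that the following holds for large $m$ and each $t$. With probability at least $1-\varepsilon$, the $(h/K^3)$-cells of the agents of $X'$ $\varepsilon$-tile the $h$-cell of $X_{\cdot t}$ at $x_t$.*

**Lemma 8.** *For every $\varepsilon>0$ and large $m$, there are a permutation $t\mapsto s(t)$ and shifts $o_t$, depending on $(X^+,X'^+)$, such that both of the following have expectation at most $\varepsilon$:*

- *the average over $i,t$ of $|X^+_{it}+o_t-X'^+_{i\,s(t)}|_\circ$;*
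- *the average over $t$ of the fraction of cyclically consecutive pairs $i,k$ of $X'^+_{\cdot s(t)}$ with $|X^+_{it}-X^+_{kt}|_\circ>m^{4\eta-1}$.*

### 5.3 The Threshold for Recovery

**Theorem 3.** *Let $0<\delta<1/2$.*

1. *In the uniform model with $\alpha<1/4$, Algorithm 1 has the following guarantee for suitable $N,h_0$ and large $m$. With probability at least $1-\delta$, its outputs can be matched to the agents so that all but $\delta n$ rankings are $\delta$-recovered.*
2. *In every regular model with $\alpha>1/4$, any procedure that maps $M$ to $n$ rankings $\delta$-recovers only $o(n)$ of the true rankings in expectation.*

*Proof.* Part 1. Take $\varepsilon_0$ and $\eta$ small compared with $\delta$, and take $N=j+1$ from Lemma 5. We will choose $\Gamma$ large and then a small constant mesh $h_0$. Apply Lemma 8 with $\varepsilon=h_0$.

Let $\chi_t$ be fresh independent uniform rotations, and put $U_{it}=\{X^+_{it}+\chi_t\}$ and $Z=X'^+$. Rotations preserve both the uniform law and $C_N$. So $(U,Z)$ has the joint law of the true utilities and the algorithm's sample. The point $v$ defined by $v_{s(t)}=\{o_t-\chi_t\}$ is uniform and independent of $(X^+,Z)$.

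Given $(X^+,Z)$, the vectors $U_{\cdot t}-\{Z_{\cdot s(t)}-v_{s(t)}\}$ are independent and centered. Two points at circular distance $d$ have mean squared difference $d(1-d)$ after a uniform rotation. Hence the sum of these vectors has expected squared norm at most $h_0nN$.

Let $r_t$ be the vector of ranks in $U_{\cdot t}$, counted from the bottom. Then $M_N\mathbf 1/(2N)=\Pi\sum_tr_t/N$. The vectors $\Pi(r_t/N-U_{\cdot t})$ are independent and centered, with expected squared norm $O(1)$. Therefore
$$E\Big\|M_N\mathbf 1/(2N)-\Pi\sum_s\{Z_{\cdot s}-v_s\}\Big\|^2=O(h_0m^2).$$

Now $\Pi\sum_s\{Z_{\cdot s}-v_s\}=\Pi\sum_sZ_{\cdot s}+\Phi_Z(v)$. By (3), the minimality of $\hat v$, and Markov's inequality,
$$\|\Phi_Z(\hat v)-\Phi_Z([v]_{h_0})\|^2\le\Gamma m^2h_0$$
with probability $1-O(1/\Gamma)$. Apply Lemma 4(b), and apply Markov's inequality to Lemma 8. With probability $1-O(1/\Gamma)-o(1)$, the estimated utilities have average circular error at most $\zeta=(\Gamma+\Gamma'+1)h_0$.

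A pair can be inverted only in three ways: one member has circular error above $\sqrt\zeta$, one member lies within $\sqrt\zeta$ of $0$, or the true utilities are within $2\sqrt\zeta$ of each other. These cases account for an $O(\sqrt\zeta)$ fraction of all pairs.

With probability $1-o(1)$, every arc of length $m^{4\eta-1}$ contains at most $m^\delta$ of any agent's $m$ utilities. So the second part of Lemma 8 gives the adjacency condition, apart from $o(m)$ pairs per agent near the cut. The appended alternatives affect at most $\varepsilon_0m^2$ pairs and $\varepsilon_0m$ adjacent pairs per agent. Markov's inequality over agents completes the proof.

Part 2. Fix $\hat d$. To specify a ranking that it $\delta$-recovers, choose the exceptional adjacent pairs and then assign positions in the order of $\hat d$. There are at most $m^{2\delta m}e^{O(m)}$ possibilities.

If $d_1$ were independent of the outputs, some output would therefore recover it with probability at most $m^{-(1-2\delta-o(1))m}$. By data processing for relative entropy, the true probability is at most
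$$\frac{I(d_1;M)+\log2}{(1-2\delta-o(1))\,m\log m}.$$
This tends to $0$ by Theorem 2, and the same bound holds for every agent. □

**Remark:** Part 1 also has a privacy reading. With uniformly random ballots and $\alpha<1/4$, publishing the pairwise tallies nearly publishes the anonymous ballots, at least to an observer with unlimited computation. Part 2 uses only the second condition of Definition 2. It does not exclude recovery in Kendall distance alone above the threshold.

## 6 Future Work

We do not know how many agents a polynomial-time algorithm can handle. It is also open whether Part 1 of Theorem 3 extends to all regular models, and what the thresholds are for partial breakings and top-$k$ lists.

## A Proofs

### Proof of Lemma 1

The left side of (G1) is convex in $w$, so it suffices to consider $w\in\{0,1\}^m$. Its mean is at most $n\sqrt{\Lambda mBK}=O_K(m^{2-\eta/2})$. Changing one utility changes it by at most $2$. The bounded differences inequality gives failure probability $\exp(-\Omega(m^{2-\eta/2}))$, which survives a union bound over $w$.

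We turn to (G2). Constants may now depend on $K$ and $\eta$. With probability $1-o(1)$, every cell of every agent has at most $2\Lambda\ell$ members. We claim that, for fixed $Y$ and $t$, the probability that agent $t$ has such cell sizes and is not $Y$-Gaussian is $e^{-\Omega(m\log m)}$. Agents are independent and $|\mathcal Y|=e^{O(m^2)}$, so the claim implies (G2).

At the cost of a factor $e^{O(m)}$, we may take the $c_{it}$ uniform and fix $\sigma$, $\omega$, and a set of $\lceil\delta_0B\rceil$ cells that violate (2). Condition on all cell sizes. The chosen cells have at most $m/2$ members in total.

Write $\|f\|_{L^2}^2=E_l|f|^2$. The definition of $\mathcal Y$ gives, for every function $f$ and every $T\subseteq[m]$,
$$|\psi_i|\le\frac C{\sqrt\ell},\qquad\sum_i|E_lf\psi_i|^2\le\frac C\ell\|f\|_{L^2}^2,\qquad\Big\|\sum_{i\in T}\psi_i\Big\|_{L^2}^2\le\frac{C|T|}\ell.\tag{5}$$

Fix a small $\varepsilon>0$. For a cell $\beta$, let $q=\sum_{i\in\beta}\psi_i^2$. Sampling members at random shows that $q$ is within $\varepsilon$ in $L^2$ of a function $\tilde q$ equal to $|\beta|$ times the average of $O(\varepsilon^{-2})$ of the $\psi_i^2$. Over all cells there are $m^{O(B/\varepsilon^2)}=e^{o(m)}$ choices of these approximations. So we may fix them too.

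Now expose the members of the chosen cells one at a time, in random order within each cell. Start each cell with $f=\omega e^{-\tilde q/2}$. When $i$ arrives, *accept* it if $|E_lf\psi_i|\le\varepsilon/\ell$, and in that case multiply $f$ by $\exp(\mathrm i\psi_i+\psi_i^2/2)$. Otherwise *reject* it and leave $f$ unchanged.

The function $f$ stays bounded. By (5), at any time only $O(\ell/\varepsilon^2)$ alternatives would be rejected. The next arrival is uniform among at least $m/2$ alternatives, so it is rejected with conditional probability $O(1/(\varepsilon^2B))$. Hence the probability that every chosen cell has more than $\varepsilon\ell$ rejections is at most
$$2^m\big(C/(\varepsilon^2B)\big)^{\varepsilon\delta_0m}=e^{-\Omega(m\log m)}.$$

It remains to show that a cell with at most $\varepsilon\ell$ rejections satisfies (2). Since $e^{\mathrm i\psi+\psi^2/2}=1+\mathrm i\psi+O(|\psi|^3)$, the accepted members change $E_lf$ by $O(\varepsilon+\ell^{-1/2})$ in total. Its initial value is $E_l\,\omega e^{-q/2}+O(\varepsilon)$. By (5), the rejected members contribute $O(\varepsilon)$ to $q$ and $O(\sqrt\varepsilon)$ in $L^2$ to $\sum_{i\in\beta}\psi_i$. So its final value is $E_l\,\omega\exp(\mathrm i\sum_{i\in\beta}\psi_i)+O(\sqrt\varepsilon)$. This gives (2) for small enough $\varepsilon$. □

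### Proof of Lemma 2

The bound is trivial for $\Delta<1$, so assume $\Delta\ge1$. The kernel $|R^{-1}\sum_{k=0}^{R-1}e^{\mathrm iky}|^2$ is nonnegative, and it is at least $1/4$ for $|y|\le1/R$. Its Fourier coefficients lie in $[0,1/R]$ and vanish beyond frequency $R$. So the probability is at most
$$(4/R)^{|J|}\sum_{\theta\in\{-R,\dots,R\}^J}\prod_t|\varphi_t(\theta)|,\qquad\varphi_t(\theta)=\frac1B\sum_\beta e^{\mathrm i\langle\theta,\xi_{t\beta}\rangle/\sqrt\ell}.$$
Here $\theta$ is extended by zero outside $J$, and $\beta$ is restricted to central cells when $u_t\ne v_t$.

Let $S$ be the set of $\theta$ for which the product is at least $K^{-m}$. The other terms sum to at most $1$. Put $\lambda=\lambda(\tau)$ and
$$r^2=\frac{4mK\log K}{\lambda\alpha\Delta}\ge m.$$
It suffices to show that $|S|\le e^{O(m)}(r^2/m)^{|J|/2}$. We may assume $S\ne\emptyset$.

*Step 1: a subgaussian law on $S$.* Choose $z\in\mathbb R^J$ maximizing $\sum_{\theta\in S}\exp(-\|\theta-z\|^2/2R^2)$. Let $Q$ be the distribution on $S$ proportional to these weights. Then $z$ is the mean of $Q$, so all weights lie in $[e^{-2m},1]$. Comparing $z$ with $z+R^2w$ gives
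$$E_Q\,e^{\langle w,\theta-z\rangle}\le e^{R^2\|w\|^2/2}\quad\text{for all }w.$$

If $Q(\|\theta-z\|\le r)\ge1/2$, then $|S|$ is at most $2e^{2m}$ times the number of integer points in a ball of radius $r$. This is the desired bound.

Suppose instead that this fails. Draw $\theta_1,\dots,\theta_m$ independently from $Q$ conditioned on $\|\theta-z\|>r$, and let $Y$ have rows $y_l=\theta_l-z$. For unit vectors $w,w'$ and all real $\zeta$, we have $Ee^{\zeta\langle w',Yw\rangle}\le2^me^{\zeta^2R^2/2}$. A net argument gives a sample with $\|Y\|\le9R\sqrt m$. After rounding $z$ to $m^{-1}\mathbb Z^m$, we have $Y\in\mathcal Y$ and $\|y_l\|^2\ge r^2/2$ for all $l$. We will contradict the fact that every $\theta_l$ lies in $S$.

*Step 2: the variances are large.* Put $q_{lt\beta}=\ell^{-1}\sum_iy_{li}^2\xi_{t\beta}(i)^2$. Since $\xi_{t\beta}$ is integer valued,
$$q_{lt\beta}\ge\ell^{-1}\Big|\sum_iy_{li}^2\xi_{t\beta}(i)\Big|.$$
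In this sum, replace the indicators of the cell and digit in both arrays by $p_i(\beta,k)$. The sum becomes
$$\sum_k\big(\operatorname{sgn}(u_t-k)-\operatorname{sgn}(v_t-k)\big)\sum_iy_{li}^2\,p_i(\beta,k).$$
The sign differences all have the same sign, and their absolute values sum to $2|u_t-v_t|$. For central $\beta$ we have $p_i(\beta,k)\ge\lambda/(BK)$. Hence
$$\tfrac12q_{lt\beta}\ge g_t-e_{lt\beta},\qquad g_t=\frac{2\log K}\alpha\cdot\frac{|u_t-v_t|}\Delta\le G,$$
where $e_{lt\beta}\ge0$ is the replacement error. Apply (G1) to both arrays with $w_i=y_{li}^2/4R^2$. This shows that $e_t=E_lB^{-1}\sum_\beta e_{lt\beta}$ satisfies $\sum_te_t=o(n)$.

*Step 3: the contradiction.* All but $2\delta_0n$ agents are $Y$-Gaussian and have $e_t\le\delta_0$. For such an agent with $u_t\ne v_t$, choose $\omega(l)$ so that $|\varphi_t(\theta_l)|\le\sqrt2\operatorname{Re}(\omega(l)\varphi_t(\theta_l))$. The phase contributed by $z$ does not depend on $l$. So (2) gives
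$$E_l|\varphi_t(\theta_l)|\le\frac{\sqrt2}B\sum_{\beta\text{ central}}\Big|E_l\,\omega\, e^{\mathrm i\langle y_l,\xi_{t\beta}\rangle/\sqrt\ell}\Big|\le\sqrt2\,(e^{-g_t}+3\delta_0)\le6e^{-g_t}.$$
The final bound is trivial when $u_t=v_t$. By Jensen's inequality,
$$\min_l\prod_t|\varphi_t(\theta_l)|\le\prod_tE_l|\varphi_t(\theta_l)|\le6^ne^{2\delta_0nG}K^{-2n/\alpha}<K^{-m}$$
for large $K$. This contradicts the definition of $S$. □

### Proof of Lemma 3

Reveal the digits of the entries in noncentral cells. This costs at most $3\Lambda\tau nm\log K$ in entropy.

Let $\bar M(c,a)$ be the margin matrix of the values $Kc_{it}+a_{it}$, with ties counted as zero. Let $\mu=E[M-\bar M(c,a)]$. Call a digit array $b$ a *candidate* if

- $(c,b)$ is good,
- $b$ agrees with the revealed digits, and
- $|M_{ik}-\bar M_{ik}(c,b)-\mu_{ik}|\le\sqrt\ell/(2R)$ for all but $m^2/\log K$ pairs.

Each entry of $M-\bar M(c,a)$ has variance at most $\Lambda n/(BK)$. By Lemma 1 and the inequalities of Chebyshev and Markov, the true $a$ is a candidate with probability $1-O(1/\log K)$. The failure event therefore contributes $O(m^2)$ to the entropy. It suffices to show that the expected number of candidates, on the event that $a$ is one, is $(\log K)^{O(m^2)}$.

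At the cost of a factor $\Lambda^{nm}$, take $(c,a)$ uniform. Fix $a$ and $b$. If both are candidates, then $\bar M(c,a)$ and $\bar M(c,b)$ differ by at most $\sqrt\ell/R$ outside a set of at most $2m^2/\log K$ pairs. Fix this exceptional set, at the cost of a factor $2^{m^2}$.

Put $\Delta_k=\|a_{k\cdot}-b_{k\cdot}\|_1/n$, and number the alternatives so that $\Delta_1\le\dots\le\Delta_m$. Expose the rows of $c$ in this order. Let $J_k$ consist of those $i<k$ for which $\{i,k\}$ is not exceptional.

If the rows before $k$ have no completion for which both arrays are good, the event has already failed. Otherwise apply Lemma 2 to any such completion, with $J=J_k$, $u=a_{k\cdot}$ and $v=b_{k\cdot}$. The event in that lemma involves only the rows in $J_k$ and the new row.

Since $1+\Delta_k\le K$, the exceptional pairs cost a further factor of at most $e^{m^2}$. So the total probability is at most
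$$(\log K)^{O(m^2)}\prod_k(1+\Delta_k)^{-(k-1)/2}\le(\log K)^{O(m^2)}\prod_k(1+\Delta_k)^{-(m-1)/4},$$
by Chebyshev's sum inequality. For large $m$ we have $(m-1)/4\ge n$. By (1), the sum of $(1+\Delta_k)^{-n}$ over all rows $b_{k\cdot}$ is at most $nK(2e)^n$. Summing over $b$ proves the lemma. □

### Proof of Lemma 4

(a) Before centering, the $j$ coordinates are i.i.d. copies of $\zeta=\sum_tf_t(X_{1t})$. Here $f_t$ is an integer step function, bounded by $2$, with jumps at the four points $v^1_t,\dots,v^4_t$.

For every integer $k$, the function $f_t-k$ is an integer flow on the circle between $\{v^1_t,v^3_t\}$ and $\{v^2_t,v^4_t\}$. Decomposing the flow into paths shows that $\int|f_t-k|$ is at least the $t$-th term of $V$. Also $\operatorname{Var}f_t\ge\frac12\iint|f_t(u)-f_t(u')|\,du\,du'$, because $f_t$ is integer valued. Hence $\operatorname{Var}\zeta\ge V/2$.

By the Berry–Esseen theorem, every interval of length $r$ has probability $O(r/\sqrt{1+V})$ under $\zeta$. The same bound follows for $Ee^{-(\zeta-k)^2/r^2}$. The event in (a) implies $\sum_i(\zeta_i-k)^2\le2r^2j$ for some integer $|k|\le2n$. Markov's inequality and a union bound over $k$ give (a).

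(b) By (1), at most $(CD)^n$ grid points are at distance between $Dnh$ and $2Dnh$ from $u$, for $D\ge1$. Apply (a) with $v^3=v^4$. Each of these points satisfies the norm bound with probability at most $(C_\Gamma/D)^{j/2}$. Since $j\ge4n$, the sum over dyadic $D\ge\Gamma'/2$ is $o(1)$ for large $\Gamma'$. □

### Proof of Lemma 5

The matrix $M_j$ is determined by $C_j$ and its first row. So for $j_0=\lceil(1-\varepsilon_0)m\rceil$, Theorem 1 gives $H(C_{j_0})\ge nj_0\log m-o(m^2\log m)$. Also $H(C_m)\le nm\log m$. Hence some $j\in[j_0,m)$ has
$$H(C_{j+1}\mid C_j)\le(1+o(1))\,n\log m.$$

The pair $(X,C_{j+1})$ determines $\Phi_X(x)$. Apply (3) and Lemma 4(b) with $h=1/m$. With probability $1-O(1/\Gamma)-o(1)$, this vector confines $[x]_{1/m}$ to a list of size $e^{O_\Gamma(n)}$. Since $\Gamma$ is arbitrary, $H(C_{j+1}\mid X)\ge(1-o(1))\,n\log m$.

Finally, $x$ is independent of $X$, and the two copies are independent given $C_{j+1}$. Therefore
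$$I(x;X,X')\le I(X,x;X'\mid C_j)\le I(C_{j+1};X'\mid C_j)=H(C_{j+1}\mid C_j)-H(C_{j+1}\mid X).$$
The right side is $o(n\log m)$. The claim for $x'$ follows by symmetry. □

### Proof of Lemma 6

By (4), the vector $D=\Phi_{X'}(x')-\Phi_{X'}(\tilde x')$ equals $\Phi_X(x)-\Phi_X(\tilde x)$. Given $X$, it takes at most $m^{2|A|}$ values. Let $(w,\tilde w)$ be a conditionally independent copy of $(x',\tilde x')$ given $(X,X',D)$. Let $\mathbf v=(v^1,\dots,v^4)$ be $(x',\tilde x',\tilde w,w)$ rounded to mesh $1/m$. By Lemma 5,
$$H(v^1,v^4\mid X')\ge2H(v^1\mid X,X',D)\ge(2-4\rho-o(1))\,n\log m.\tag{6}$$

Each of the four points, taken alone, is independent of $X'$. Let $\mathcal Q(X')$ be the set of grid quadruples satisfying the event of Lemma 4(a) with $r^2=\log m$. By (3), $\mathbf v\in\mathcal Q(X')$ with probability $1-o(1)$.

By (1), there are at most $m^{2n}(Cy)^{2n}$ grid quadruples with $1+V\le y$. Since $j\ge(4+2\kappa)n$, Lemma 4(a) gives
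$$E\sum_{\mathcal Q(X')}(1+V)^{\kappa n}\le m^{2n+o(n)}.$$
The Gibbs inequality then yields
$$H(\mathbf v\mid X')\le(2+o(1))\,n\log m-\kappa n\,E\log(1+V).$$
Together with (6), this gives $\Pr(V>m^{\eta/2})\le8\rho/(\kappa\eta)+o(1)$.

Suppose $V\le m^{\eta/2}$. Then only $o(n)$ terms of $V$ exceed $m^{\eta-1}/2$. For every other $s\in A'$, the minimum is attained by the second matching, so $|v^1_s-v^4_s|_\circ\le m^{\eta-1}$. Let $T$ be the number of coordinates satisfying this last inequality. Then
$$H(v^1,v^4)\le2n\log m+O(n)-(1-\eta)(ET)\log m.$$
By (6), $ET\le(5\rho+o(1))n$, which proves the lemma. □

### Proof of Lemma 7

Choose $K$ large, and then $\rho$ small with $1/\rho$ an integer. Put $L=\rho^{-1/4}$, and take $A,A',\tilde x'$ from Lemma 6. Unmarked constants do not depend on $K$ or $\rho$.

*Step 1: a scale at which the digits are fresh.* Let $\mathcal G_0=(X,X',x_{A^c},\tilde x',A')$. By Lemma 5,
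$$I(x_A;\mathcal G_0)\le I(x;X,X')+n\log2=o(n\log m).$$
The allowed range for $h$ contains $\Omega_K(\log m)$ powers of $1/K$. For such an $h$, let $\mathcal G_1=(\mathcal G_0,[x_A]_h)$, and let $u\in\{0,\dots,K-1\}^A$ be the next base-$K$ digits of $x_A$. By the chain rule we can choose $h$ with $I(u;\mathcal G_1)=o(n)$.

Put $\ell=jh$, $h'=h/K^3$ and $\ell'=jh'$. Let $W_t$ be the $h$-cell of $X_{\cdot t}$ at $x_t$. The following hold with probability $1-o(1)$.

- (F1) All cells of mesh $h$, $h/K$ or $h'$ have $1+o(1)$ times their expected size. Each alternative lies in at most $2|A|h$ of the sets $W_t$, $t\in A$.
- (F2) In either array, two such cells of different agents share at most $5$ alternatives.
- (F3) For every set $W$ of at most $2\ell$ alternatives, the $h'$-cells $\beta$ of $X'$ with $|W\cap\beta|\ge6$ satisfy $\sum|W\cap\beta|\le12\ell$.

Fact (F1) follows from Chernoff's bound. Fact (F2) fails with probability $O(m^4(mh^2)^6)=o(1)$. For (F3), consider $k$ alternatives and $q$ cells, with $k,q\le2\ell$. Some such choice has at least $3(k+q)$ incidences with probability at most $m^{k+2q}(4\ell^2h)^{3(k+q)}$. These bounds sum to $o(1)$ because $\eta<1/40$. If no such choice exists, then fewer than $|W|$ cells meet $W$ in at least $6$ elements, and they have fewer than $6|W|$ incidences with it.

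*Step 2: locating $x'$ at little cost.* Let $(x^*,x'^*)$ be a conditionally independent copy of $(x,x')$ given $\mathcal G_1$. The points $x$ and $x^*$ agree outside $A$ and have the same rounding to mesh $h$ on $A$. By (3) and (4),
$$E\|\Phi_{X'}(x')-\Phi_{X'}(x'^*)\|^2\le4|A|\ell.$$
Apply (3) and Lemma 4(b) with mesh $\rho h$. With probability $1-O(K^{-2})$,
$$\sum_s|x'_s-x'^*_s|_\circ\le C_K|A|h.\tag{7}$$

If (7) holds, let $\nu_s$ be the signed circular difference $x'_s-x'^*_s$, divided by $Lh$ and rounded toward zero. Otherwise let $\nu=0$. By (1), $H(\nu)=O_K(\rho^{1/4}\log(1/\rho))|A|$. So for $\mathcal G_2=(\mathcal G_1,x'^*,\nu)$ and small $\rho$,
$$I(u;\mathcal G_2)\le K^{-4}|A|.\tag{8}$$

Put $\hat x_s=x'^*_s+Lh\nu_s$. Let $\mathcal F$ consist of the $h'$-cells of agents $s\in A'$ whose intervals meet the arc of radius $Lh$ around $\hat x_s$. Let $P$ be the orthogonal projection onto the span of $\mathbf 1$ and the indicators of these cells, and let $P^\perp=\mathrm{Id}-P$. These objects are determined by $\mathcal G_2$.

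Let $\mathcal E$ be the event on which (F1)–(F3) and (7) hold, $|A'|\le CK^2|A|$, and the matrix norm bounds used below hold. Each of those bounds concerns a matrix $(1\{X_{it}\in J_t\}-|J_t|)_{i,t}$ with arcs $J_t$ determined by $x$, or its analogue for $(X',x')$. So the bound of [2] applies. By Lemma 6, $\Pr(\mathcal E)=1-O(K^{-2})$.

*Step 3: the sets $W_t$ lie close to the range of $P$.* Replace $x'_s$ by $\tilde x'_s$ for $s\notin A'$. Before centering, the change in coordinate $i$ of $\Phi_{X'}$ is at most $\#\{s:|X'_{is}-x'_s|_\circ\le m^{\eta-1}\}$, up to a constant vector. So the expected squared norm of the change is $O(m^{1+2\eta})=o(m\ell)$.

Next round $x'_s$ to mesh $h'$ for $s\in A'$. On $\mathcal E$, the matrix norm bound shows that the squared norm of this change is $O(\ell'|A'|)=O(|A|\ell/K)$. The rounded point and $[\hat x_s]_{h'}$ are separated only by cells of $\mathcal F$, and $P^\perp$ annihilates these. So on $\mathcal E$, and up to these two errors, $P^\perp\Phi_{X'}(x')$ is determined by $\mathcal G_2$.

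Let $w_t(k)$ be the indicator of the first $k$ of the $K$ subcells of $W_t$. Put $S(u)=P^\perp\sum_{t\in A}w_t(u_t)$. By (4), and (3) at mesh $h/K$, there is a vector $y$ determined by $\mathcal G_2$ with
$$E\big[1_{\mathcal E}\|S(u)-y\|^2\big]=O(|A|\ell/K).$$

Apply the matrix norm bound once for each value of the digit. Outside an event of probability $Km^{-10}$, whose contribution is negligible,
$$\|S(v)-S(v')\|^2\le CK\ell\,\#\{t:v_t\ne v'_t\}\quad\text{for all }v,v'.$$
We may replace $y$ by its projection onto the convex hull of the range of $S$. Then the complement of $\mathcal E$ also contributes $O(|A|\ell/K)$.

By (8) and the transportation inequality, $u$ can be coupled with a vector $u^\circ$ that is uniform given $\mathcal G_2$, at expected Hamming distance at most $K^{-2}|A|$. Hence $E\|S(u^\circ)-y\|^2=O(|A|\ell/K)$. The terms of $S(u^\circ)$ are conditionally independent. Writing $\operatorname{Var}$ for the trace of the covariance, we obtain
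$$\sum_{t\in A}E\operatorname{Var}\big(P^\perp w_t(u^\circ_t)\mid\mathcal G_2\big)=O(|A|\ell/K).$$
For the lowest $\sqrt K$ digit values, $w_t$ is within squared distance $O(\ell/\sqrt K)$ of $0$. For the highest $\sqrt K$ values, it is equally close to $1_{W_t}$. Averaging over each of these two groups gives
$$E\sum_{t\in A}\|P^\perp1_{W_t}\|^2=O(|A|\ell/\sqrt K).\tag{9}$$

*Step 4: from linear span to tiling.* Work on $\mathcal E$. Then $|\mathcal F|\le d$, where $d=C_K\rho^{3/4}m$. Let $\deg(i)$ be the number of cells of $\mathcal F$ that contain $i$. The cells of $\mathcal F$ lie within $3Lh$ of $x'$. So they occur among the columns of a bounded number of matrices to which the norm bound applies. Separating the mean from the fluctuation gives
$$\|\deg\|^2\le2j(dh')^2+O_{K,\rho}(\ell'd)=O(d^2\ell'^2/m).$$

Let $F$ have columns $1_\beta/\sqrt{|\beta|}$ for $\beta\in\mathcal F$, and let $\|\cdot\|_{\mathrm F}$ be the Frobenius norm. By (F2), $\|F^{\mathsf T}F-\mathrm{Id}\|_{\mathrm F}^2=O(\|\deg\|^2/\ell'^2)$. Therefore
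$$\|P-FF^{\mathsf T}\|_{\mathrm F}\le1+\|F^{\mathsf T}F-\mathrm{Id}\|_{\mathrm F}=O(d/\sqrt m).$$
By (F1) and (F2), $\|\sum_{t\in A}1_{W_t}1_{W_t}^{\mathsf T}\|_{\mathrm F}=O(\ell\sqrt{|A|})$. The Cauchy–Schwarz inequality now gives
$$\sum_{t\in A}\|P1_{W_t}\|^2\le\sum_{t\in A}\sum_{\beta\in\mathcal F}\frac{|W_t\cap\beta|^2}{|\beta|}+O_K(\rho^{1/4})|A|\ell.\tag{10}$$

By (F1), overlaps of size at most $5$ contribute $O(|A|hd)=O_K(\rho^{3/4})|A|\ell$ to (10). By (F3), overlaps between $6$ and $\ell'/\sqrt K$ contribute $O(|A|\ell/\sqrt K)$.

Let $\Sigma_t$ be the sum of $|W_t\cap\beta|^2/|\beta|$ over all $h'$-cells of $X'$ with larger overlap. By (F3) there are $O_K(1)$ such cells. By (F2) their overlaps with $W_t$ sum to at most $|W_t|+O_K(1)$. Combining (9), (10) and the symmetry among agents gives, for small $\rho$ and every $t$,
$$E(|W_t|-\Sigma_t)_+=O(\ell/\sqrt K).$$

A cell that is not an $\varepsilon$-tile contributes at most $(1-\varepsilon)|W_t\cap\beta|$ to $\Sigma_t$. So the $\varepsilon$-tiles leave at most $(|W_t|-\Sigma_t+O_K(1))/\varepsilon$ elements of $W_t$ uncovered. For large $K$, Markov's inequality proves the lemma. □

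### Proof of Lemma 8

Apply Lemma 7 with a parameter $\varepsilon'$. Write $\bar o(1)$ for a quantity that tends to $0$ as $m\to\infty$ and then $\varepsilon'\to0$.

*Step 1: the tiles come from one agent.* The law of $(X^+,X'^+)$ is invariant under simultaneous permutations of the $N$ alternatives. Including alternative $N$ changes each cell by at most one element. So for each $t$, with probability $1-\bar o(1)$, all but a $\bar o(1)$ fraction of the $h$-cells of $X^+_{\cdot t}$ are $2\varepsilon'$-tiled.

Collect their tiles. By (F1) and (F2), each $h$-cell has at most $2K^3$ tiles. Let $\mu_s$ be the total length of the intervals of the tiles that belong to agent $s$. Then $\sum_s\mu_s\le2$.

There are only $e^{o(m)}$ families of at most $2/h'$ intervals. By Hoeffding's inequality, with probability $1-o(1)$ every such family leaves a fraction $\prod_s(1-\mu_s)+o(1)$ of the alternatives uncovered. For our family this product is therefore $\bar o(1)$.

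At most four of the $\mu_s$ exceed $1/2$, and the other factors have product at least $e^{-4}$. Hence some agent $s=s(t)$ has $\mu_s=1-\bar o(1)$. In other words, almost every $h'$-cell of agent $s$ lies almost entirely inside one $h$-cell of agent $t$. This proves the second claim for the pair $(t,s(t))$.

*Step 2: the tiles are in the right cyclic order.* Let $r_t$ be the rank vector of $X^+_{\cdot t}$. Define
$$T_t=\mathrm i\,\Pi\big(\operatorname{sgn}(X^+_{it}-X^+_{kt})\big)_{i,k}\Pi,\qquad z_t=N^{-1/2}e^{2\pi\mathrm ir_t/N},$$
and define $T'_s,z'_s$ from $X'^+$ in the same way. Since $C_N$ determines $\Pi M_N\Pi$, we have $T:=\sum_tT_t=\sum_sT'_s$.

In rank order, $T_t$ is the circulant matrix with entries $\mathrm i(\operatorname{sgn}(r-r')-2(r-r')/N)$. Its eigenvalues are $0$ and $\cot(\pi k/N)$ for $1\le k<N$. The largest is $\lambda_1=\cot(\pi/N)$, with eigenvector $z_t$. All the others are at most $\lambda_1/2$. Since the $T_t$ are independent and centered,
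$$E\,z_t^*Tz_t=\lambda_1.\tag{11}$$

We need two norm bounds. In the definition of $T_t$ we may replace $\operatorname{sgn}(y-x)$ by
$$f(y,x)=2(1\{x<y\}-y)+(2x-1),$$
keeping a zero diagonal, because $\Pi$ removes the difference. This kernel has mean zero in each variable.

Fix real vectors $u,v$ of norm at most $1$. By symmetrization and Lévy's maximal inequality, $\sup_y|\sum_kv_kf(y,X^+_{kt})|$ is subgaussian with an absolute constant. Decouple, condition on the second copy, and apply Hoeffding's inequality. This shows that $\sum_{i\ne k}u_iv_kf(X^+_{it},X^+_{kt})$ is subexponential with an absolute constant. Bernstein's inequality over agents and a net argument then give the following.

- $\|T\|=O(m)$ with probability $1-e^{-\Omega(m)}$.
- With probability $1-o(1)$, $|w^*(T-T'_s)w|=o(m)$ for every $s$ and every unit vector $w$ that is constant on the $h'$-cells of agent $s$.

For the second bound, note that these vectors span a space of dimension $o(m)$ that is independent of $T-T'_s$.

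By Step 1, $z_t$ is within $\bar o(1)$ of such a vector $w$ for $s=s(t)$. Replace $z_t$ by $w$, discard $T-T'_s$, and replace $w$ by $z_t$ again. With probability $1-\bar o(1)$,
$$z_t^*Tz_t\le\tfrac12\lambda_1\big(1+|\langle z_t,z'_{s(t)}\rangle|^2\big)+\bar o(1)\,m.$$
Comparing with (11) gives $|\langle z_t,z'_{s(t)}\rangle|=1-\bar o(1)$ with probability $1-\bar o(1)$. Normalized ranks are uniformly within $o(1)$ of the utilities. So the first claim holds for the pair $(t,s(t))$ with a suitable shift $o_t$.

Finally, with probability $1-o(1)$, all inner products between distinct vectors $z_t$ are $o(1)$. Hence $t\mapsto s(t)$ is injective on the agents for which the preceding conclusions hold. Extend it arbitrarily to a permutation, and take $\varepsilon'$ small. □
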